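# Lossy Channels Outperform Perfect Channels in Optimal Linear Fusion of Many Replicated Smart Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether packet loss can help a remote estimator that keeps only the latest local Kalman estimate of each sensor and combines these estimates with optimal unbiased linear weights. The process has an invertible system matrix and positive definite noise covariance. It is collectively observable by finitely many sensor types, with $N$ identical sensors of each type. With perfect channels, the fused error stays a fixed distance above the centralized limit as $N\to\infty$. With any fixed loss probabilities in $(0,1)$ this excess vanishes, so the lossy network is strictly better for all large $N$. We determine the exact decay exponent. For a common loss probability $q$, and when no filter poles coincide, it equals $\min\{1,\ln q_c/\ln q\}$, where $q_c$ is the squared spectral radius of the noise-free Kalman filter. The centralized order $1/N$ is thus attained above $q_c$ and lost below it. Under a pole separation condition, the same threshold holds for sensors with unequal noise covariances. For identical full-state sensors, the loss probability minimizing the limiting constant is obtained in closed form.

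**Keywords:** State estimation, Kalman filter, sensor fusion, lossy channel, collective observability.

## 1. Introduction

Large wireless sensor networks often contain many copies of a few inexpensive devices. In a common architecture, each device runs a Kalman filter and transmits its estimate, and a remote estimator combines the newest estimates it holds. It is natural to expect that such a system works best when every packet arrives.

Optimal linear fusion of local estimates was developed by Bar-Shalom and Campo (1986) and Sun and Deng (2004). The local errors share the process noise, so they do not average out. For synchronous estimates, Chen et al. (2003) found that the loss relative to the centralized filter grows with the number of sensors. A fusion center that also stores past estimates can remove this loss by differencing consecutive ones (Hashemipour et al., 1988).

Over unreliable links, Sinopoli et al. (2004) identified a critical loss probability above which the mean error diverges. Chiuso and Schenato (2011) compared several fusion strategies under packet loss, including fusion of the last estimate received from each sensor. Wu et al. (2020) treated sensors that are only collectively observable. They gave the optimal unbiased weights and a sufficient condition for stability.

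Stale data are known to be useful in some other settings. Shisher and Sun (2022) showed that prediction error need not increase with age when the data are far from Markov. Niu et al. (2005) showed that staggering the sampling instants reduces the time-averaged tracking error. In contrast, for correlated Wiener sources with memory one, minimizing age is optimal in the long run (arXiv:2612.44280). To our knowledge, it has not been shown that packet loss can reduce the error of the optimal fusion rule, or how much loss is needed.

In this paper, we study that question for the estimator of Wu et al. (2020). The mechanism is as follows. Losses leave the stored estimates with different ages, so the estimator can take differences between groups of sensors although it holds one estimate per sensor. Three difficulties arise:

1. The available ages are random and extend only to order $\ln N$, while unbiasedness must hold exactly in every realization.
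2. Sensor types see overlapping subspaces and have different loss probabilities, so one type may or may not be able to replace another.
3. Differencing between sensors appears to require exactly identical filters.

Our contributions, all under Assumption 1 below, are:

1. For identical sensors within each type, perfect channels always leave an error floor (**Proposition 1**). Any fixed loss probabilities in $(0,1)$ remove it, and we find the **exact decay exponent** (**Theorem 1**). For a common loss probability and non-coincident poles, this yields a **critical loss probability** below which the centralized order is lost (**Corollary 1**).
2. Under a pole separation condition, the threshold survives when every sensor has its own noise covariance from a compact set (**Theorem 2**).
3. For identical full-state sensors, we obtain the sharp constant and its minimizer in **closed form** (**Theorem 3**).

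Section 2 sets up the model, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes.

**Notations.** The transpose, pseudo-inverse, range and spectral radius of $X$ are $X'$, $X^\dagger$, $\operatorname{ran}X$ and $\rho(X)$. The Euclidean norm is $|\cdot|$. We write $a\lesssim b$ if $a$ is at most a constant times $b$ for all large $N$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the model, the loss probabilities and a fixed test vector. They do not depend on $N$, the holding times or summation indices. The main symbols are listed in Appendix A.

## 2. Preliminaries

### 2.1 Process and sensor models

There are $M$ sensor types. Type $i$ consists of a set $\mathcal I_i$ of $N$ sensors, and
$$x_{k+1}=Ax_k+w_k,\qquad y_k^s=C_ix_k+v_k^s,\quad s\in\mathcal I_i,$$
with $x_k\in\mathbb R^n$. The noises are zero-mean, white, Gaussian and mutually independent, with covariances $Q$ and $R_i>0$. Types may be repeated, which allows unequal proportions. Let $C$ be the stack of $C_1,\dots,C_M$, and let $\mathcal C=\operatorname{ran}C'$.

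**Assumption 1.** $A$ is invertible, $Q>0$, each $C_i$ is nonzero, and $(A,C)$ is observable.

Invertibility holds for every sampled continuous-time model.

Let the columns of $V_i$ be an orthonormal basis of the observable subspace $\sum_{j<n}\operatorname{ran}(A'^jC_i')$. Put $A_i=V_i'AV_i$ and $\tilde C_i=C_iV_i$, so that $V_i'A=A_iV_i'$ and $C_i=\tilde C_iV_i'$. Each sensor estimates $V_i'x_k$ with the steady-state Kalman filter
$$\hat\chi_k^s=F_i\hat\chi_{k-1}^s+K_iy_k^s,\qquad F_i=(I-K_i\tilde C_i)A_i.$$

We use the following standard facts (Kailath et al., 2000). The matrix $F_i$ satisfies $\rho(F_i)<1$. The predicted and filtered covariances $\Pi_i$ and $\bar P_i$ are positive definite and depend continuously on $R_i$. Moreover, $K_i=\bar P_i\tilde C_i'R_i^{-1}$ and $I-K_i\tilde C_i=\bar P_i\Pi_i^{-1}$. It follows that $F_i$ is invertible and that
$$G_i:=C_i'K_i'\quad\text{satisfies}\quad\operatorname{ran}G_i=\operatorname{ran}C_i'.$$
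A subscript $s$ on any of these matrices refers to the matrix of sensor $s$.

### 2.2 Communication over independent lossy channels

A packet from a sensor of type $i$ is lost with probability $q_i\in[0,1)$, independently of everything else. The holding time $\tau_s$ is the age of the latest estimate received from sensor $s$. In steady state the holding times are independent, and
$$\mathbb P(\tau_s=t)=(1-q_i)q_i^t,\qquad s\in\mathcal I_i,\ t\ge0.$$

### 2.3 Sensor fusion at the remote state estimator

As in Wu et al. (2020), the fused estimate is
$$\hat x_k=\sum_sW_sV_sA_s^{\tau_s}\hat\chi^s_{k-\tau_s},\qquad\sum_sW_sV_sV_s'=I.\tag{1}$$
The weights depend on the holding times and minimize the trace of the conditional error covariance. We denote the resulting covariance by $P_k$.

**Remark 1.** We work with the true error covariance. The cross-covariance formula in Section 2.4 of Wu et al. (2020) inserts the equal-time cross-covariance for every pair of holding times. It is not exact when the two holding times differ (see Section 4.2), and we do not use it.

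### 2.4 Error covariance of the fused state estimate

For a square-summable sequence $\xi=(\xi_j)_{j\ge0}$ in $\mathbb R^n$, define
$$\|\xi\|^2=\sum_{j\ge0}\xi_j'A^{-1}QA'^{-1}\xi_j,\qquad(B\xi)_j=\xi_{j+1},\qquad(D\xi)_j=\xi_j-A'^{-1}\xi_{j+1}.$$
This norm is equivalent to the usual $\ell^2$ norm.

The benchmark is the steady-state Kalman filter that observes $Cx_k$ without noise. Its error covariance $P_\infty$ is given by the dual control problem
$$c'P_\infty c=\min\{\|B\xi\|^2:\ \xi\in\ell^2,\ \xi_0=c,\ (D\xi)_j\in\mathcal C\ \text{for all }j\}.\tag{2}$$
The feasible set is a closed affine space, which is nonempty by observability. The minimizer $\xi^\circ(c)$ is therefore unique and linear in $c$. Its tails are again optimal, so dynamic programming gives
$$\xi^\circ_j(c)=\Phi'^jc,\qquad\Phi=(I-LC)A,\qquad L=\Pi C'(C\Pi C')^\dagger,$$
where $\Pi=AP_\infty A'+Q$ and $P_\infty=(I-LC)\Pi$. Square summability gives $\rho(\Phi)<1$. For $c\in\mathcal C$ the sequence $(c,0,0,\dots)$ is feasible, so $P_\infty c=0$ and $\Phi'c=0$.

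The centralized Kalman filter with perfect channels has covariance $P_\infty+O(1/N)$, as one sees by applying the gain $L$ to the measurements averaged within each type.

For each sensor, define
$$Z_s=\sum_{d\ge0}F_s^dK_sR_sK_s'F_s'^d,\qquad H_s(d)=\begin{cases}V_sF_s'^d,&d\ge0,\\A'^dV_s,&d\le0.\end{cases}$$
The definition of $Z_s$ gives
$$|G_sF_s'^dz|^2\lesssim z'Z_sz\qquad(d\ge0).\tag{3}$$
Since $A'^{-1}V_sF_s'=V_s-G_s$, we also have
$$H_s(d)-A'^{-1}H_s(d+1)=G_sF_s'^d\,\mathbf 1_{d\ge0},\qquad H_s(d)-H_s(d-1)F_s'=A'^dG_s\,\mathbf 1_{d\le0}.\tag{4}$$

The *response* of a family of weight vectors $z=(z_s)$ is the sequence $\xi(z)$ with entries $\xi_j(z)=\sum_sH_s(j-\tau_s)z_s$. By (4),
$$(D\xi(z))_j=\sum_{s:\,\tau_s\le j}G_sF_s'^{\,j-\tau_s}z_s\in\mathcal C.\tag{5}$$

**Lemma 1.** For every $c\in\mathbb R^n$,
$$J(c):=c'(P_k-P_\infty)c=\min_{z:\ \xi_0(z)=c}\Big\{\|\xi(z)-\xi^\circ(c)\|^2+\sum_sz_s'Z_sz_s\Big\}.\tag{6}$$
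This holds even if sensors of the same type have different noise covariances.

*Proof.* Put $z_s=A_s'^{\tau_s}V_s'W_s'c$. Then $c'\hat x_k=\sum_sz_s'\hat\chi^s_{k-\tau_s}$, and the constraint in (1) gives $\xi_0(z)=c$. Conversely, feasible families $z$ for the $n$ coordinate vectors define the rows of admissible matrices $W_s$.

The local error $e_k=V_s'x_k-\hat\chi_k^s$ obeys $e_k=F_se_{k-1}+F_sV_s'A^{-1}w_{k-1}-K_sv_k^s$. Combining this with $x_k=A^tx_{k-t}+\sum_{j=1}^tA^{j-1}w_{k-j}$ gives
$$V_s'A^{-t}x_k-\hat\chi^s_{k-t}=\sum_{j\ge1}H_s(j-t)'A^{-1}w_{k-j}-\sum_{d\ge0}F_s^dK_sv^s_{k-t-d}.$$
Set $t=\tau_s$, multiply by $z_s'$ and sum over $s$. The variance of $c'(x_k-\hat x_k)$ is then $\|B\xi(z)\|^2+\sum_sz_s'Z_sz_s$. A minimizer can be chosen linear in $c$, so the trace-optimal weights are optimal for every $c$.

By (5), $\xi(z)$ is feasible in (2). Orthogonality at the minimizer of (2) gives $\|B\xi(z)\|^2=c'P_\infty c+\|\xi(z)-\xi^\circ(c)\|^2$. ∎

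### 2.5 Problem formulation

**Problem 1.** Determine how the excess error
$$\Delta_N=\mathbb E\operatorname{tr}P_k-\operatorname{tr}P_\infty$$
behaves as $N\to\infty$, and how this behavior depends on $q_1,\dots,q_M$.

## 3. Main results

### 3.1 The error floor of perfect channels

Let $\mathcal M_i$ be the space of sequences $(V_iF_i'^jb)_{j\ge0}$, and let $\mathcal M=\sum_i\mathcal M_i$. The following is a general form of the common process noise effect.

**Proposition 1.** If every $q_i=0$, there is $\delta>0$ such that $P_k\ge\delta I$ and $\Delta_N\ge\delta$ for all $N$.

*Proof.* All holding times vanish, so every response lies in $\mathcal M$. This space is finite dimensional and independent of $N$. Since the $F_i$ are invertible, $B$ maps $\mathcal M$ onto itself and is therefore injective on it. Hence $\|B\xi\|^2\ge\delta|\xi_0|^2$ on $\mathcal M$ for some $\delta>0$. The variance formula in the proof of Lemma 1 gives $P_k\ge\delta I$. Finally, $P_k-P_\infty\ge0$ and $P_\infty$ vanishes on $\mathcal C\ne\{0\}$, so $\Delta_N\ge\delta$. ∎

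### 3.2 The exact exponent under packet loss

Types with larger loss probabilities supply older estimates. We need to measure which modes of the noise-free filter a given set of types can reproduce. For a set $\mathcal S$ of types, put
$$\mathcal C_{\mathcal S}=\sum_{l\in\mathcal S}\operatorname{ran}C_l',\qquad\mathcal O_{\mathcal S}=\sum_{l\in\mathcal S}\operatorname{ran}V_l,$$
$$\mathcal X_{\mathcal S}=\{\xi\in\ell^2:\ \xi_j\in\mathcal O_{\mathcal S},\ (D\xi)_j\in\mathcal C_{\mathcal S}\ \text{for all }j\},$$
$$\mathcal N_{\mathcal S}=\{c:\ \xi^\circ(c)\in\mathcal X_{\mathcal S}+\mathcal M\}.$$
The space $\mathcal X_{\mathcal S}+\mathcal M$ is closed and $B$-invariant, so $\mathcal N_{\mathcal S}$ is $\Phi'$-invariant. By the Cayley–Hamilton theorem, $\mathcal N_{\mathcal S}$ can be computed from finitely many linear equations.

Let $\mathcal S_i=\{l:q_l>q_i\}$. Let $r_i$ be the spectral radius of $\Phi'$ on the quotient $\mathbb R^n/\mathcal N_{\mathcal S_i}$, with $r_i=0$ if the quotient is trivial. Define
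$$\beta=\min_i\frac{\ln r_i^2}{\ln q_i}\in(0,\infty].$$
Let $\nu$ be the largest size of a Jordan block of $\Phi,F_1,\dots,F_M$ at a nonzero eigenvalue of $\Phi$, with $\nu=1$ if there is no such eigenvalue.

**Theorem 1.** Let Assumption 1 hold, and fix $q_1,\dots,q_M\in(0,1)$. Then
$$N^{-\min\{1,\beta\}}\ \lesssim\ \Delta_N\ \lesssim\ \begin{cases}N^{-1},&\beta>1,\\N^{-1}(\ln N)^{2\nu-1},&\beta=1,\\N^{-\beta}(\ln N)^{2\nu-2},&\beta<1.\end{cases}$$
Moreover, $\mathbb E[c'P_kc]\asymp1/N$ for every nonzero $c\in\mathcal C$.

See Appendix B for proof.

The exponent is exact in all cases. The two bounds match up to constants if $\beta>1$, or if $\beta<1$ and $\nu=1$.

**Corollary 1.** Let Assumption 1 hold.

(i) For any fixed $q_1,\dots,q_M\in(0,1)$ and all large $N$, the mean fused error is strictly smaller than with perfect channels. For each nonzero $c\in\mathcal C$, the mean squared error in $c'x_k$ is smaller by a factor of order $N$.

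(ii) Suppose all $q_i$ equal $q\in(0,1)$, and $\Phi$ shares no eigenvalue with any $F_i$. With $q_c=\rho(\Phi)^2$,
$$\lim_{N\to\infty}\frac{-\ln\Delta_N}{\ln N}=\min\Big\{1,\frac{\ln q_c}{\ln q}\Big\}.$$
Furthermore, $\Delta_N\asymp1/N$ for $q>q_c$, while $N\Delta_N\to\infty$ for $q<q_c$.

*Proof.* Part (i) combines Proposition 1 and Theorem 1. In part (ii), every $\mathcal S_i$ is empty and $\mathcal X_\emptyset=\{0\}$. The eigenvalues of $B$ on $\mathcal M$ are eigenvalues of the $F_l$. Hence the complexification of $\mathcal N_\emptyset$ contains no eigenvector of $\Phi'$, and $\mathcal N_\emptyset=\{0\}$. Thus $r_i=\rho(\Phi)$. ∎

**Remark 2.** The threshold $q_c$ depends only on $A$, $Q$ and $\mathcal C$. It acts in the direction opposite to the classical stability threshold, since accuracy deteriorates when there are too few losses. The oldest stored estimate has age about $T=\ln N/\ln(1/q)$. Discarding the memory of the noise-free filter beyond that age costs about $\rho(\Phi)^{2T}=N^{-\ln q_c/\ln q}$.

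**Remark 3.** The effect belongs to the architecture (1). An estimator that stores every received packet is never helped by loss. Within (1), the gain can be obtained on perfect channels by letting sensors skip transmissions at random, which also reduces traffic.

### 3.3 Sensors with unequal noise covariances

Now let each $s\in\mathcal I_i$ have its own covariance $R_s$, chosen arbitrarily from a fixed compact set $\mathcal R_i$ of positive definite matrices. Let $E$ be the set of eigenvalues of all the matrices $F_i$ obtained as $R_i$ ranges over $\mathcal R_i$, for $i=1,\dots,M$. This is a compact subset of $\{0<|\zeta|<1\}$.

**Theorem 2.** Let Assumption 1 hold, and let all channels have the same loss probability $q$. The following hold uniformly in the choice of the $R_s$.

(a) If $q\in(0,1)$, then $\Delta_N\to0$, and $\mathbb E[c'P_kc]\asymp1/N$ for every nonzero $c\in\mathcal C$. If also $q>\rho(\Phi)^2$, then $\Delta_N\asymp1/N$.

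(b) Let $X=E\cup\{|\zeta|\le\sqrt q\}$ if $q\in(0,1)$, and $X=E$ if $q=0$. Suppose $\Phi$ has an eigenvalue $\mu$ that is not an eigenvalue of $A$ and lies in the unbounded component of $\mathbb C\setminus X$. Then $\Delta_N\gtrsim N^{-1+\epsilon}$ for some $\epsilon>0$.

See Appendix C for proof.

If (b) applies to an eigenvalue of maximal modulus for every $q<\rho(\Phi)^2$, the threshold is again $\rho(\Phi)^2$. For perfect channels one can take $\mu=0$ whenever $E$ does not separate $0$ from infinity. In that case every $q\in(\rho(\Phi)^2,1)$ improves the excess error over $q=0$ by a power of $N$.

### 3.4 Closed-form optimal loss probability

We return to identical sensors and drop the type index.

**Theorem 3.** Let Assumption 1 hold with $M=1$ and $C$ square and invertible, and take $V=I$. Put $U=(KC)^{-1}$, $\gamma_0=\operatorname{tr}(UZU')$ and $\gamma_1=\operatorname{tr}(UFZF'U')$. For every $q\in(0,1)$,
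$$\lim_{N\to\infty}N\,\mathbb E\operatorname{tr}P_k=\frac{\gamma_0}{1-q}+\frac{\gamma_1}{q(1-q)}.$$
The right side has the unique minimizer
$$q^\star=\frac1{1+\sqrt{1+\gamma_0/\gamma_1}}\in(0,\sqrt2-1).$$

See Appendix D for proof.

For a scalar process, $q^\star=|F|/(|F|+\sqrt{1+F^2})$. It approaches $\sqrt2-1$, or about $41\%$, as the local filters become slow.

## 4. Examples

### 4.1 A constant-velocity target

Consider position sensors for the standard tracking model
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
The equations of Section 2.4 give $P_\infty=\operatorname{diag}(0,1/\sqrt{12})$ and $L=[1,\ 3-\sqrt3]'$. The eigenvalues of $\Phi$ are $0$ and $\sqrt3-2$.

By spectral factorization of the output, each local filter pole $\zeta$ satisfies
$$R(\sigma-2)^2+(\sigma+4)/6=0,\qquad\sigma=\zeta+\zeta^{-1}.$$
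For $\zeta\in(-1,\sqrt3-2]$ we have $\sigma\in[-4,-2)$, and the left side is positive. No local pole therefore lies on the ray $(-\infty,\sqrt3-2]$. Corollary 1(ii) applies with $\nu=1$ and
$$q_c=7-4\sqrt3\approx7.18\%.$$

| Loss probability $q$ | $0$ | $0.1\%$ | $1\%$ | $5\%$ | $q_c<q<1$ |
|---|---|---|---|---|---|
| Order of $\Delta_N$ (exponents rounded) | $1$ | $N^{-0.38}$ | $N^{-0.57}$ | $N^{-0.88}$ | $N^{-1}$ |

The same ray verifies the hypothesis of Theorem 2(b) for every $q<q_c$. The threshold is therefore unchanged when the sensors have arbitrary noise variances from a compact interval in $(0,\infty)$.

### 4.2 Three sensors

Loss can already help in a very small network. Take a scalar process with $A=1/4$, $C=1$, $Q=19$, $R=80$ and $N=3$. Then $K=F=1/5$.

A fresh estimate has error variance $16$, and two fresh estimates have error covariance $38/3$. Fusing three fresh estimates gives $P_k=124/9\approx13.78$.

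An estimate of age one, predicted forward, has error variance $20$. Its error covariance with a fresh estimate is $95/6$, whereas the formula discussed in Remark 1 would give $19/6$. Fusing it with two fresh estimates gives $P_k=1295/96\approx13.49$, and the stale estimate receives weight $-9/16$.

All other patterns of holding times have total probability $O(q^2)$ and bounded error. Hence
$$\mathbb EP_k=\frac{124}9-\frac{83}{96}\,q+O(q^2).$$

## 5. Conclusion

For a remote estimator that holds one local estimate per sensor, packet loss supplies a range of ages that perfect channels lack. Under Assumption 1, this removes the error floor in every network of replicated sensor types. The decay exponent is determined by the loss probabilities and the modes of the noise-free filter. Two questions remain open: the exact logarithmic factors at criticality or in the presence of Jordan blocks, and the exact subcritical exponent for unequal noise covariances.

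## Appendix A. Summary of Variable Notations

| Variables | Meanings |
|---|---|
| $F_i$, $K_i$ | Closed-loop matrix and gain of a local filter |
| $Z_i$ | Measurement-noise part of the local error covariance |
| $P_\infty$, $\Phi$ | Covariance and closed-loop matrix of the noise-free filter |
| $\xi(z)$, $\xi^\circ(c)$ | Response of the fusion weights, and the ideal response |
| $J(c)$ | Conditional excess error in direction $c$ |
| $N_{lt}$ | Number of type-$l$ sensors with holding time $t$ |

## Appendix B. Proof of Theorem 1

Formula (6) extends to complex $c$ and $z$, with Hermitian forms, because real and imaginary parts decouple. We complexify subspaces when needed. Since $P_k-P_\infty\ge0$, the quantity $\Delta_N$ is comparable to the sum of $\mathbb EJ(c)$ over any fixed basis of $\mathbb C^n$.

### B.1 Lower bounds

Let $c\in\mathcal C$ be nonzero, so that $\xi_1^\circ(c)=0$. For optimal weights $z$, equation (5) gives
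$$c=A'^{-1}\xi_1(z)+\sum_{s:\,\tau_s=0}G_sz_s.$$
By (3), (6) and the Cauchy–Schwarz inequality, $|c|^2\lesssim NJ(c)$. This proves the $1/N$ lower bounds.

Next fix $i$ with $r_i>0$. Put $\mathcal S=\mathcal S_i$ and $T=\lceil\ln(2MN)/\ln(1/q_i)\rceil$. With probability at least $1/2$, every sensor whose type lies outside $\mathcal S$ has holding time less than $T$.

On this event, each such sensor contributes an element of $\mathcal M$ to $B^T\xi(z)$. Every other sensor contributes an element of $\mathcal X_{\mathcal S}$, by (4). Thus $B^T\xi(z)\in\mathcal X_{\mathcal S}+\mathcal M$ for all $z$, and
$$J(c)^{1/2}\ge\operatorname{dist}\big(\xi^\circ(\Phi'^Tc),\ \mathcal X_{\mathcal S}+\mathcal M\big).$$

Choose $c$ whose class modulo $\mathcal N_{\mathcal S}$ is an eigenvector of $\Phi'$ with eigenvalue of modulus $r_i$. The distance then equals $r_i^T\operatorname{dist}(\xi^\circ(c),\mathcal X_{\mathcal S}+\mathcal M)$. The last factor is positive because the space is closed. Hence
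$$\Delta_N\gtrsim r_i^{2T}\asymp N^{-\ln r_i^2/\ln q_i}.$$

### B.2 Upper bounds

It suffices to bound $\mathbb EJ(c)$ when $c$ is a generalized eigenvector of $\Phi'$, with eigenvalue $\mu$.

**Step 1: choosing the types.** We find a set $\mathcal S$, a number $\varrho\in(0,1)$ and vectors $b_l$ such that
$$\xi_j^\circ(c)=\psi_j+\sum_lV_lF_l'^jb_l,\qquad\psi\in\mathcal X_{\mathcal S},\qquad|\psi_j|\lesssim a_j:=(1+j)^{\nu-1}\varrho^j.\tag{7}$$

If $\mu=0$, then $\xi^\circ(c)$ has finite support. Take all types, $b_l=0$, and any $\varrho$ with $0<\varrho^2<\min_lq_l$.

If $\mu\ne0$, take $\varrho=|\mu|$ and $\mathcal S=\{l:r_l\ge|\mu|\}$. We claim that $c\in\mathcal N_{\mathcal S}$. This is immediate if $\mathcal S$ contains all types. Otherwise, note that $r_l$ is a nondecreasing function of $q_l$. So $\mathcal S=\mathcal S_i$, where $i$ is a type outside $\mathcal S$ with the largest $q_i$. Since $r_i<|\mu|$, the class of $c$ modulo $\mathcal N_{\mathcal S_i}$ is zero, which proves the claim.

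This gives the decomposition in (7), and it remains to arrange the bound on $\psi$. Choose one polynomial $p$ for which $p(\Phi')$ and all $p(F_l')$ are the spectral projections at $\mu$. Apply $p(B)$ to the decomposition. This fixes $\xi^\circ(c)$, preserves $\mathcal X_{\mathcal S}$, and moves each $b_l$ into the generalized eigenspace of $F_l'$ at $\mu$. The bound follows.

For $l\in\mathcal S$, put $\beta_l=\ln\varrho^2/\ln q_l$. By construction, $\beta_l>1$ if $\mu=0$, and $\beta_l\ge\beta$ if $\mu\ne0$.

**Step 2: constructing unbiased weights.** Let $\Omega$ be the event that $N_{lt}\ge1$ for all $l$ and all $t\le n$. We work on $\Omega$. If $\mathcal S$ is empty, then $\psi=0$ and only the weights $b_l/N_{l0}$ below are needed. Otherwise, let $T^*$ be the first $t$ with $N_{lt}=0$ for some $l\in\mathcal S$, and put $T=T^*-n-1\ge0$.

The space $\mathcal O_{\mathcal S}=\sum_{d<n}A'^d\mathcal C_{\mathcal S}$ is $A'$-invariant. The recursion $\psi_{j+1}=A'(\psi_j-g_j)$, with inputs $g_j\in\mathcal C_{\mathcal S}$, can therefore be steered from any point of $\mathcal O_{\mathcal S}$ to zero in $n$ steps. The inputs may be chosen linear in the starting point. Doing this from time $T$ gives $\tilde\psi\in\mathcal X_{\mathcal S}$ with
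$$\tilde\psi_j=\psi_j\ \ (j\le T),\qquad\tilde\psi_j=0\ \ (j\ge T+n),\qquad|\tilde\psi_j|\lesssim a_j.$$

Using fixed linear maps, write $(D\tilde\psi)_t=\sum_{l\in\mathcal S}g_{lt}$ with $g_{lt}\in\operatorname{ran}C_l'$. Set $g_{l,-1}=0$ and
$$z_{lt}=G_l^\dagger g_{lt}-F_l'G_l^\dagger g_{l,t-1}.\tag{8}$$
Then $|z_{lt}|\lesssim a_t$, and $z_{lt}=0$ for $t\ge T^*$. The second identity in (4) gives
$$\sum_{t\ge0}H_l(j-t)z_{lt}=\sum_{t\ge j}A'^{\,j-t}g_{lt}.\tag{9}$$
Summed over $l\in\mathcal S$, the right side telescopes to $\tilde\psi_j$.

Give the weight $z_{lt}/N_{lt}$ to each sensor of type $l\in\mathcal S$ with holding time $t<T^*$. For every type $l$, add $b_l/N_{l0}$ to the weight of each sensor with holding time zero. The response is $\xi^\circ(c)+\tilde\psi-\psi$, whose initial value is exactly $c$.

We have $\|\tilde\psi-\psi\|^2\lesssim\sum_{j>T}a_j^2\lesssim a_{T^*}^2$, and $N_{lT^*}=0$ for some $l\in\mathcal S$. Therefore (6) yields, on $\Omega$,
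$$J(c)\lesssim\sum_l\frac1{1+N_{l0}}+\sum_{l\in\mathcal S}\sum_{t\ge0}\frac{a_t^2}{1+N_{lt}}.\tag{10}$$

**Step 3: averaging.** A binomial variable $Y$ with mean $m$ satisfies $\mathbb E[1/(1+Y)]\le\min\{1,1/m\}$. Hence
$$\mathbb E[J(c)\mathbf 1_\Omega]\lesssim\frac1N+\sum_{l\in\mathcal S}\sum_{t\ge0}(1+t)^{2\nu-2}\varrho^{2t}\min\Big\{1,\frac1{Nq_l^t}\Big\}.\tag{11}$$
Split the inner sum at $t=\ln N/\ln(1/q_l)$. It is

- $O(N^{-1})$ if $\beta_l>1$;
- $O(N^{-1}(\ln N)^{2\nu-1})$ if $\beta_l=1$;
- $O(N^{-\beta_l}(\ln N)^{2\nu-2})$ if $\beta_l<1$.

By Step 1, each of these is within the asserted bound. Vectors $c\in\mathcal C$ have $\mu=0$, so they give $O(1/N)$.

**Step 4: the exceptional event.** The probability of $\Omega^c$ is exponentially small in $N$. By collective observability, we can write $c=\sum_lV_lu_l$. Give the weight $A_l'^{\tau_s}u_l$ to one freshest sensor $s$ of each type $l$, and zero to all other sensors. These weights are always feasible in (6), and they show that
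$$J(c)\lesssim\kappa^\theta,\qquad\kappa=2+\|A\|^2,\qquad\theta=\max_l\min_{s\in\mathcal I_l}\tau_s.$$
Since $\mathbb P(\theta\ge t)\le M(\max_lq_l)^{Nt}$, the moment $\mathbb E\kappa^{2\theta}$ is bounded for large $N$. By the Cauchy–Schwarz inequality, $\mathbb E[J(c)\mathbf 1_{\Omega^c}]$ is exponentially small. ∎

## Appendix C. Proof of Theorem 2

By compactness, there is $\alpha\in(0,1)$ with $\|F_s^d\|\lesssim\alpha^d$ uniformly in $s$. The matrices $Z_s$ are uniformly bounded. So are the $G_s^\dagger$, because $G_s$ depends continuously on $R_s$ and has constant rank within a type. Thus (3), the $1/N$ lower bound and Step 4 of Appendix B hold uniformly.

**Part (a).** Repeat Step 2 with all types, $\psi=\xi^\circ(c)$, $b_l=0$ and $a_j=\varrho^j$. Here $\varrho$ is any number in $(\rho(\Phi),1)$. If $c\in\mathcal C$, any $\varrho\in(0,1)$ is allowed.

For $s\in\mathcal I_l$, define $z_{st}$ by (8) using the sensor's own $F_s$ and $G_s$. Identity (9) then holds for each $s\in\mathcal I_l$, with the same right side.

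Condition on all the counts $N_{lt}$, on the event $\Omega$. The vectors $z_{st}$ are then fixed. The type-$l$ sensors with holding time $t$ form a uniformly random subset of $\mathcal I_l$ of size $N_{lt}$. Write $\operatorname{av}_{lt}$ for the average over this subset, and $\operatorname{av}_l$ for the average over $\mathcal I_l$. For $t<T^*$, give each sensor in the subset the weight
$$\frac{z_{st}-\delta_{lt}}{N_{lt}},\qquad\delta_{lt}=\operatorname{av}_{lt}z_{st}-\operatorname{av}_lz_{st}.$$
By (9), the response at index $j$ is $\tilde\psi_j+\sum_l\sum_{t<T^*}\varepsilon_{lt}(j-t)$, where
$$\varepsilon_{lt}(d)=\operatorname{av}_{lt}\big[H_s(d)(z_{st}-\delta_{lt})\big]-\operatorname{av}_l\big[H_s(d)z_{st}\big].$$

For $d\le0$, the matrix $H_s(d)=A'^dV_l$ does not depend on $s$, so $\varepsilon_{lt}(d)=0$. In particular, the weights are exactly unbiased.

For $d>0$, the variance bound for sampling without replacement gives
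$$\mathbb E\big[|\varepsilon_{lt}(d)|^2\mid\text{counts}\big]\lesssim\alpha^{2d}a_t^2/N_{lt}.$$
The Cauchy–Schwarz inequality with weights $\alpha^{j-t}$ then yields
$$\mathbb E\Big[\sum_j\Big|\sum_{l,t}\varepsilon_{lt}(j-t)\Big|^2\ \Big|\ \text{counts}\Big]\lesssim\sum_l\sum_{t<T^*}\frac{a_t^2}{N_{lt}}.$$
The measurement-noise term in (6) obeys the same bound.

Thus (10) holds in conditional expectation, and (11) follows with $\nu=1$. Its right side tends to zero by dominated convergence. It is $O(1/N)$ whenever we can choose $\varrho^2<q$. This proves (a).

**Part (b).** We use a test function that is small where data are available and equal to one at $\mu$. This is the usual device for lower bounds in analytic continuation; see Grabovsky and Hovsepyan (2019).

By Runge's theorem, there is a polynomial $p$ with $p(\mu)=1$ and $|p|<1/2$ on $X$. Choose a cycle $\Gamma$ in $\{|p|<1/2\}\setminus X$ that winds once around every point of $X$. If $q>0$, there is $\tilde q>q$ with $|\zeta|^2\ge\tilde q$ on $\Gamma$. If $q=0$, all holding times vanish and we put $\tilde q=1$.

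Write $p(\zeta)^m=\sum_j\phi_j\zeta^j$. Deforming $\Gamma$ to a large circle shows that
$$\sum_{j\ge\tau_s}\phi_jF_s'^{\,j-\tau_s}=\frac1{2\pi\mathrm i}\oint_\Gamma p(\zeta)^m\zeta^{-\tau_s}(\zeta I-F_s')^{-1}\,d\zeta.$$
By the Cayley–Hamilton theorem, the resolvent is a linear combination of $I,F_s',\dots,F_s'^{\,n-1}$. Its coefficients are uniformly bounded on $\Gamma$, since $\Gamma$ has positive distance from $E$.

Let $\Phi'c=\mu c$ with $c\ne0$, and let $z$ be optimal in (6). Equations (3) and (5) and the Cauchy–Schwarz inequality give
$$\Big|\sum_j\phi_j(D\xi(z))_j\Big|\lesssim2^{-m}Y^{1/2}J(c)^{1/2},\qquad Y=\sum_s\tilde q^{-\tau_s}.$$
Put $\Lambda=\max_{|\zeta|=1}|p(\zeta)|$, which is at least $1$ by the maximum principle. Parseval's identity gives
$$\Big|\sum_j\phi_j\big(D\xi(z)-D\xi^\circ(c)\big)_j\Big|\lesssim\Lambda^mJ(c)^{1/2}.$$
On the other hand,
$$\sum_j\phi_j(D\xi^\circ(c))_j=(I-\mu A'^{-1})c.$$
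This is a fixed nonzero vector, because $\mu$ is not an eigenvalue of $A$.

Since $\mathbb EY\lesssim N$, Markov's inequality shows that with probability at least $1/2$,
$$1\lesssim(\Lambda^{2m}+4^{-m}N)\,J(c).$$
Take $m=\lfloor\ln N/(2\ln(2\Lambda))\rfloor$. Then $\Delta_N\gtrsim N^{-1+\epsilon}$ with $\epsilon=\ln2/\ln(2\Lambda)$. ∎

## Appendix D. Proof of Theorem 3

Here $P_\infty=0$, $\Phi=0$ and $G^{-1}=U'$. Let $N_t$ be the number of sensors with holding time $t$, and let $p_t=(1-q)q^t$. Fix $c$, and put $z_0=U'c$ and $z_1=-F'U'c$.

By (4), the weights $z_0/N_0$ and $z_1/N_1$, given to the sensors of ages zero and one, have response $(c,0,0,\dots)$. So on $\Omega$,
$$J(c)\le\frac{z_0'Zz_0}{N_0}+\frac{z_1'Zz_1}{N_1}.$$
The variables $(N/N_t)\mathbf 1_\Omega$, for $t=0,1$, converge in probability to $1/p_t$. They have bounded second moments, because $\mathbb E[1/((N_t+1)(N_t+2))]\le(Np_t)^{-2}$. Together with Step 4 of Appendix B, this gives
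$$\limsup_{N\to\infty}N\,\mathbb EJ(c)\le\frac{z_0'Zz_0}{p_0}+\frac{z_1'Zz_1}{p_1}.$$

For the converse, let $\bar z_t$ be the sum of the optimal weights over the sensors of age $t$. By (5) and (6),
$$|G\bar z_0-c|^2+|G(F'\bar z_0+\bar z_1)|^2\lesssim J(c).$$
The right side tends to zero in probability, so $\bar z_t\to z_t$ in probability for $t=0,1$. On $\Omega$, convexity gives
$$J(c)\ge\frac{\bar z_0'Z\bar z_0}{N_0}+\frac{\bar z_1'Z\bar z_1}{N_1}.$$
Fatou's lemma yields the matching lower limit. Summing over the coordinate vectors $c$ proves the formula.

The limit equals $(\gamma_0+\gamma_1)/(1-q)+\gamma_1/q$. This function is strictly convex and is minimized at $q^\star$. Since $F$ and $K$ are invertible and $Z=FZF'+KRK'$, we have $0<\gamma_1<\gamma_0$. Hence $0<q^\star<\sqrt2-1$. ∎
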